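\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}

\title{Identifiability of Markov Chain Mixtures\\ from Short Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many Markov chains on $n$ states can be recovered from the distribution of short, unlabeled trajectories. For three consecutive states, the known guarantee covers $n/2$ chains. We find the exact threshold: a generic mixture of $K$ chains is identifiable if and only if $K<n$ or $K=n=2$. For any fixed number $T\ge2$ of transitions, we show that the threshold is $(1-O(1/n))\,n^{T-1}$, whereas rank conditions on past and future observations cannot go beyond $n^{\lfloor T/2\rfloor}$. For mixtures of Markov decision processes with $m$ actions and component-dependent policies, the threshold for two transitions is $(1-O(1/n))\,nm$. We treat the label of a trajectory as a hidden context and its earlier states as a proxy for that context. Because the dynamics do not change over time, the past alone needs to be rich enough to resolve the context.
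\end{abstract}

\section{Introduction}

A mixture of Markov chains describes a population whose members follow different, unrecorded transition laws. Such mixtures were introduced to explain labor mobility \cite{blumen}. They are now used for unobserved heterogeneity in dynamic discrete choice \cite{ks}, for user trails on the web \cite{gkv}, and for persistent confounders in offline reinforcement learning \cite{kausik2}.

In these applications, trajectories are often numerous but short. For instance, a survey may record the occupation of many workers in only three consecutive years. No single record reveals the type of a worker, so the transition laws must be inferred from the distribution of the records. If two mixtures produce the same distribution, no amount of data can decide between their long-run predictions. The number of types that the records can support is therefore a basic limit on the model.

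Earlier work gives sufficient conditions. Clustering methods require separated components and trajectories longer than a mixing time \cite{kausik1,lee}. Under rank conditions, Kasahara and Shimotsu \cite{ks} use six observations, Hu and Shum \cite{hs} use five, or four in the stationary case, and Higgins and Jochmans \cite{hj} use four without monotonicity restrictions. Gupta, Kumar, and Vassilvitskii \cite{gkv} recover $K$ chains on $n$ states from three observations when $K\le n/2$, and Spaeh and Tsourakakis \cite{st} weaken their connectivity requirements. These algebraic arguments need a matrix of rank $K$ that pairs the past of an observed state with its future. With $T$ transitions, such a matrix has rank at most $n^{\lfloor T/2\rfloor}$, while a parameter count allows about $n^{T-1}$ chains. Browning and Carro \cite{bc} study the parameter count for local identification of binary chains. To our knowledge, the threshold for global identification has remained open, even for three observations.

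A related use of proxies appears in the work of Venkatesh and Malikopoulos \cite{vm} on contextual Markov decision processes (MDPs). Building on proximal causal inference \cite{miao,tms}, they use the observed state at neighboring times as a proxy for the hidden context, and they eliminate the context by inverting proxy matrices. Their invertibility assumption relates the pair of state and context to a single observation, so the matrix is square only when there is one context. We instead condition on the current state and use all earlier states as the proxy. This proxy takes $n^{T-1}$ values, which matches the parameter count.

We prove that this number is the threshold up to lower-order terms. For $2\le T\le n$, a generic mixture is identifiable when
\[
K<n(n-1)\cdots(n-T+2).
\]
Generic identifiability fails when $K\ge n^{T-1}$, except for $n=T=K=2$. The bounds coincide for three observations. For four observations, they raise the number of identifiable chains from $n$ to $n^2-n-1$. We also treat two transitions of a mixture of MDPs. The proof establishes local identifiability by an induction that inverts a proxy matrix at each stage, and then applies a theorem of Massarenti and Mella \cite{mm} to obtain global identifiability.

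Section~\ref{sec:problem} states the model and the identification problem. Section~\ref{sec:solution} develops the proxy construction and proves the two theorems. Section~\ref{sec:example} gives an exact numerical example at the threshold, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem Formulation}\label{sec:problem}

Let $\X=\{1,\dots,n\}$ be the state space, with $n\ge2$, and let $\mathcal U$ be a set of $m\ge1$ actions. Each trajectory has a hidden context $Z\in\{1,\dots,K\}$ that stays fixed over time. Context $z$ is described by $\theta^z=(s^z,M^z)$, where
\begin{align*}
s^z(x)&=p(Z=z,\,X_0=x),\\
M^z(x,u,x')&=\pi(u\mid x,z)\,p(x'\mid x,u,z).
\end{align*}
The behavioral policy $\pi$ and the dynamics are both unknown. We observe trajectories $\tau=(x_0,u_0,\dots,u_{T-1},x_T)$ with $T$ transitions. Their distribution is
\begin{align}
\Phi_T(\boldsymbol\theta)&=\sum_{z=1}^K\varphi_T(\theta^z),\\
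\varphi_T(s,M)(\tau)&=s(x_0)\prod_{t=0}^{T-1}M(x_t,u_t,x_{t+1}).
\end{align}
When $m=1$, we omit the action and obtain a mixture of Markov chains.

The parameter $\boldsymbol\theta=(\theta^1,\dots,\theta^K)$ ranges over a product of simplices $\Theta_K$ of dimension $Kn^2m-1$. We call $\boldsymbol\theta$ \emph{identified} if every parameter in $\Theta_K$ with the same distribution is obtained from $\boldsymbol\theta$ by permuting the contexts. As in \cite{amr}, the model is \emph{generically identifiable} if Lebesgue-almost every $\boldsymbol\theta\in\Theta_K$ is identified.

\begin{problem}[Number of Identifiable Contexts]
Given $n$, $m$, and $T$, determine the values of $K$ for which the model is generically identifiable.
\end{problem}

\begin{remark}
Only the true parameter is generic. A competing parameter may have zero entries or repeated components, so it may represent a mixture with fewer than $K$ contexts.
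\end{remark}

\section{Solution Approach}\label{sec:solution}

We first describe the role of the proxy and fix notation. We then prove local identifiability, pass to global identifiability, and establish the converse. Controlled systems are treated last.

\subsection{Proximal Perspective}

Let $m=1$. For $r\ge0$ and $j\in\X$, define the \emph{proxy matrix}
\begin{align}
\Pi_{r,j}(y,z)=\varphi_r(\theta^z)(y,j),\qquad y\in\X^r.
\end{align}
Its entry is the joint probability of the past $y$, the current state $j$, and the context $z$. The past and the next state are independent given the current state and the context. Hence,
\begin{align}
\Phi_T(y,j,k)=\sum_z\Pi_{T-1,j}(y,z)\,M^z(j,k).\label{eq:proxy}
\end{align}
If $\Pi_{T-1,j}$ were known and had rank $K$, then \eqref{eq:proxy} would give row $j$ of every transition matrix. A standard proximal argument removes the unknown matrix with a second proxy of the same size, which uses up half of the trajectory. Here, however, $\Pi_{T-1,j}$ is built from the transition matrices that we are solving for. We show that this constraint can replace the second proxy.

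\subsection{Notations}

We write $(n)_r=n(n-1)\cdots(n-r+1)$, with $(n)_0=1$, and $e_i$ for the $i$th unit vector. A dot marks a component of a tangent vector.

In algebraic arguments, $s$ ranges over $\C^n$, and $M$ ranges over the affine space $\mathcal M$ of complex arrays with $\sum_{u,k}M(j,u,k)=1$ for all $j$. A property holds \emph{generically} if it holds outside a proper algebraic subset. A polynomial matrix that has full column rank at one point has it generically, and finitely many generic properties hold simultaneously.

Summing out the last transition maps $\varphi_T$ to $\varphi_{T-1}$. Where $s$ has no zero entry, the $n^2m$ entries of $\varphi_1$ are coordinates for $(s,M)$, so $d\varphi_T$ is injective for $T\ge1$. We denote its image by $\mathcal T(s,M)$. This space contains $\varphi_T(s,M)$, since $\varphi_T$ is linear in $s$.

For $m=1$ and $n\ge1$, we use two statements.
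\begin{itemize}
\item $\mathsf A(n,T,K)$: the differential of $\Phi_T$ is generically injective.
\item $\mathsf B(n,T,K)$: for a fixed state $i$, the map
$(c^z,M^z)_{z\le K}\mapsto\sum_z\varphi_T(c^ze_i,M^z)$
on $(\C\times\mathcal M)^K$ has a generically injective differential.
\end{itemize}
Both statements remain true when $K$ decreases. By symmetry, $\mathsf B$ does not depend on $i$.

\subsection{Local Identification}

Throughout this subsection, $m=1$.

\vspace{2mm}
\noindent\textbf{Step 1: Showing that the past resolves the context.}
For a path $x=(x_0,\dots,x_T)$ and a matrix $A$, let $A^x=\prod_tA(x_t,x_{t+1})$. The constraints on the row sums could create linear relations among these monomials. The next lemma excludes them for the paths that we need. It is a form of the completeness of transition counts \cite{dw}, and we give a direct proof.

\begin{lemma}[Independence of Path Probabilities]\label{lem:paths}
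Fix $i\in\X$ and $T\ge1$. Consider the paths with $x_0=i$ whose first $T-1$ states are distinct. The corresponding functions $M\mapsto M^x$ are linearly independent on $\mathcal M$. For $T\ge2$, there are $n^2(n-1)_{T-2}$ of them.
\end{lemma}

\begin{proof}
We first show that these paths give distinct monomials. Suppose that $x\ne y$ have the same transition counts. The counts and the initial state determine the final state, so $x_T=y_T$. Let $r+1$ be the first time at which the paths differ. The path $x$ must use the transition $(x_r,y_{r+1})$ at some time $t>r$. Then $x_t=x_r$, which forces $t=T-1$ and $x_T=y_{r+1}$. Likewise, $y_T=x_{r+1}$, a contradiction.

Now suppose that $\sum_xc_xM^x=0$ on $\mathcal M$, and set $P_j(A)=\sum_{x:\,x_T=j}c_xA^x$. Let $A$ be an invertible complex matrix with a basis of eigenvectors that have no zero entries. Such matrices are dense. For an eigenvector $\rho$ in this basis, with eigenvalue $\lambda$, the matrix
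\[
M(j,k)=\frac{A(j,k)\rho(k)}{\lambda\rho(j)}
\]
belongs to $\mathcal M$ and satisfies $M^x=A^x\rho(x_T)/(\lambda^T\rho(i))$. Thus, $\sum_jP_j(A)\rho(j)=0$ for every vector of the basis, and $P_j(A)=0$ for all $j$. By density, each $P_j$ is the zero polynomial. Since the monomials are distinct, all $c_x$ vanish.

Finally, there are $(n-1)_{T-2}$ choices for $x_1,\dots,x_{T-2}$ and $n^2$ choices for the last two states.
\end{proof}

\begin{lemma}[Rank of the Proxy Matrix]\label{lem:proxy}
If $K\le(n)_r$, then $\Pi_{r,j}$ generically has rank $K$ for every $j$.
\end{lemma}

\begin{proof}
The case $r=0$ is immediate. For $r\ge1$, consider the $(n)_r$ functions $\theta\mapsto\varphi_r(\theta)(y,j)$ in which $y$ has distinct entries. Functions with different initial states involve different entries of $s$. Functions with the same initial state are independent by Lemma~\ref{lem:paths}. Hence, the whole family is independent, and its evaluation vectors span $\C^{(n)_r}$. We can therefore choose $K$ points whose evaluation vectors are independent.
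\end{proof}

\vspace{2mm}
\noindent\textbf{Step 2: Adding one state and one transition.}
We attach a new initial state that is never revisited. Inverting the proxy matrix then isolates the probabilities of returning to it.

\begin{lemma}[Proximal Elimination of a State]\label{lem:eliminate}
Let $n,T\ge2$ and $K\le(n-1)_{T-2}$. Then $\mathsf A(n-1,T-1,K)$ implies $\mathsf B(n,T,K)$.
\end{lemma}

\begin{proof}
Let $\bar\X=\X\setminus\{i\}$. We parameterize $(c,M)$ by a chain $(\bar s,\bar M)$ on $\bar\X$ and a vector $\varepsilon\in\C^n$. Set $c=\sum_k\bar s(k)$ and
\begin{align*}
M(j,i)&=\varepsilon_j, && j\in\X,\\
M(i,k)&=(1-\varepsilon_i)\,\bar s(k)/c, && k\in\bar\X,\\
M(j,k)&=(1-\varepsilon_j)\,\bar M(j,k), && j,k\in\bar\X.
\end{align*}
These are local coordinates where $c\ne0$ and $\varepsilon$ is near zero. We evaluate the differential at $\varepsilon^z=0$ and generic $(\bar s^z,\bar M^z)$, and take a vector in its kernel.

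Let $\bar\Pi$ denote the proxy matrices of the chains on $\bar\X$. For $y\in\bar\X^{T-2}$ and $j\in\bar\X$, differentiating the probabilities of $(i,y,j,i)$ and $(i,i,y,j)$ gives
\begin{align}
\sum_z\bar\Pi_{T-2,j}(y,z)\,\dot\varepsilon^z_j&=0,\\
\sum_z\bar\Pi_{T-2,j}(y,z)\,\dot\varepsilon^z_i&=0.
\end{align}
By Lemma~\ref{lem:proxy}, every $\dot\varepsilon^z$ is zero. On the paths that never return to $i$, the remaining differential is that of $\sum_z\varphi_{T-1}(\bar s^z,\bar M^z)$. It is injective by hypothesis, so the vector is zero.
\end{proof}

\vspace{2mm}
\noindent\textbf{Step 3: Splitting the contexts by initial state.}
Next, we divide the contexts into $n$ groups with different initial states. This specialization follows the pattern used for Segre varieties in \cite{aop}.

\begin{lemma}[Splitting]\label{lem:split}
Let $T\ge2$ and $q\le(n-1)_{T-2}$. Then $\mathsf B(n,T,q)$ implies $\mathsf A(n,T,nq)$. Moreover, $d\Phi_T$ is injective when the matrices are generic and, for each $i$, exactly $q$ contexts have $s^z=e_i$.
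\end{lemma}

\begin{proof}
At such a point, the differential is block diagonal with respect to the initial state. Block $i$ involves only $\dot s^z(i)$, for all $z$, and $\dot M^z$, for the $q$ contexts that start at $i$.

These $q$ contexts contribute $q(n^2-n+1)$ columns. The columns are generically independent by $\mathsf B(n,T,q)$, because replacing nonzero weights $c^z$ by one only rescales them. Each of the other $q(n-1)$ contexts contributes the single column $\varphi_T(e_i,M^z)$. The block thus has $qn^2$ columns.

By Lemma~\ref{lem:paths}, the vectors $\varphi_T(e_i,M)$ span a space of dimension at least $qn^2$. We can therefore choose the additional columns one at a time, each outside the span of the preceding ones. Hence, each block is injective for a generic tuple of matrices, and so all blocks are injective simultaneously.
\end{proof}

\begin{lemma}[Local Identification]\label{lem:local}
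For $1\le T\le n$, the statement $\mathsf A(n,T,(n)_{T-1})$ holds.
\end{lemma}

\begin{proof}
For $T=1$, the statement says that $d\varphi_1$ is generically injective. For $T\ge2$, induction gives $\mathsf A(n-1,T-1,q)$ with $q=(n-1)_{T-2}$. Lemmas~\ref{lem:eliminate} and~\ref{lem:split} then give $\mathsf A(n,T,nq)$, and $nq=(n)_{T-1}$.
\end{proof}

\subsection{Global Identification}

In this subsection, $m$ is arbitrary. We use the following result. The Gauss map of a projective variety sends each smooth point to its tangent space.

\begin{fact}[Massarenti and Mella {\cite[Theorem 1.5]{mm}}]\label{fact:mm}
Let $\mathcal V$ be the affine cone over an irreducible complex projective variety whose Gauss map is generically finite. Suppose that the tangent spaces to $\mathcal V$ at $K+1$ generic points form a direct sum. Then a generic sum of $K$ points of $\mathcal V$ has exactly one representation as such a sum, up to order.
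\end{fact}

The theorem is applied in the linear span of $\mathcal V$. The direct sum supplies the two other hypotheses stated in \cite{mm}: the variety is not $(K+1)$-defective, and $(K+1)\dim\mathcal V$ is at most the dimension of the span.

\vspace{2mm}
\noindent\textbf{Step 4: Recovering a component from its tangent space.}
We verify the condition on the Gauss map using the independence of the transitions into and out of a given state.

\begin{lemma}[From Local to Global Identification]\label{lem:global}
Let $T\ge2$. If $d\Phi_T$ is generically injective for $K+1$ contexts, then the model with $K$ contexts is generically identifiable.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the Zariski closure of the image of $\varphi_T$. It is an irreducible cone of dimension $n^2m$, and its tangent space at a generic point $\varphi_T(\theta)$ is $\mathcal T(\theta)$. The hypothesis gives the direct sum in Fact~\ref{fact:mm}.

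Suppose that $\theta_0$ and $\theta_1$ have no zero entries and that $\mathcal T(\theta_0)=\mathcal T(\theta_1)$. Fix a state $j$. Take any nonzero vectors $a$ and $b$ for which
\begin{align*}
f(s,M)&=\sum_{i,u}a(i,u)\,s(i)M(i,u,j),\\
g(s,M)&=\sum_{u,k}b(u,k)\,M(j,u,k)
\end{align*}
vanish at $\theta_0$. Such vectors exist because $n\ge2$. The product $fg$ is a linear functional of $\varphi_2$, and hence of $\varphi_T$. Its differential vanishes at $\theta_0$, so the functional annihilates $\mathcal T(\theta_0)=\mathcal T(\theta_1)$. Therefore, at $\theta_1$,
\begin{align}
fg=0,\qquad f\,dg+g\,df=0.\label{eq:gauss}
\end{align}
Here $df\ne0$, since $f$ is a nonzero linear form in the coordinates $\varphi_1$. Also $dg\ne0$, since a nonzero vector orthogonal to a row with sum one cannot be constant. Thus, \eqref{eq:gauss} forces $f=g=0$ at $\theta_1$.

Varying $b$ and $j$ shows that corresponding rows of $M_0$ and $M_1$ are proportional, and therefore equal. Varying $a$ then shows that $s_1$ is proportional to $s_0$. Hence, the Gauss map is injective on a dense open set.

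By Fact~\ref{fact:mm}, the summands of $\Phi_T(\boldsymbol\theta)$ are unique outside the zero set of a nonzero polynomial in $\boldsymbol\theta$. The real points of this set have measure zero. Uniqueness is unaffected by a common rescaling of the $s^z$, so the exceptional set also has measure zero in $\Theta_K$. The summands of any competing parameter lie in $\mathcal V$, even if it has zero entries. Finally, a positive summand determines its $(s,M)$ through $\varphi_1$.
\end{proof}

\subsection{The Threshold for Markov Chains}

\noindent\textbf{Step 5: Proving the converse.}
A parameter count covers every case of the converse except $m=1$, $T=2$, $K=n$.

\begin{lemma}[Parameter Count]\label{lem:count}
Let $T\ge2$. Generic identifiability fails if $K>(nm)^{T-1}$. It also fails for $K=(nm)^{T-1}$ if $T\ge3$ or $m\ge2$.
\end{lemma}

\begin{proof}
Let $N\le n(nm)^T$ be the dimension of the linear span of the image of $\varphi_T$. The inequality is strict if $T\ge3$, since replacing the initial states $1,1,2,1$ by $1,2,1,1$ under a constant action does not change the probability of a path. It is also strict if $m\ge2$, since the actions of two consecutive self-transitions can be exchanged. In every stated case, $Kn^2m-1>N-1$, so $d\Phi_T$ has a kernel throughout the interior of $\Theta_K$. Its rank is locally constant almost everywhere. By the constant rank theorem, almost every parameter lies on a curve of parameters with the same distribution.
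\end{proof}

In the remaining case, the proxy matrices are square and generically invertible, and Lemma~\ref{lem:local} gives local identifiability. Global identifiability nevertheless fails for $n\ge3$.

\begin{lemma}[Square Proxy Matrices]\label{lem:square}
Let $m=1$, $T=2$, and $K=n$. If $n\ge3$, then $\Theta_K$ contains a nonempty open set of parameters that are not identified. If $n=2$, the model is generically identifiable.
\end{lemma}

\begin{proof}
Let $n\ge3$. We use a family with four parameters $(w,a,b,g)$. Each context $z$ has probability $1/n$, and we call state $z$ its home. The chain starts at home with probability $w$, and otherwise at a uniformly chosen other state. At home, it stays with probability $a$ and otherwise moves uniformly. Elsewhere, it stays with probability $b$, goes home with probability $g$, and goes to each remaining state with probability $h=(1-b-g)/(n-2)$.

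\emph{The Jacobian on the family.}
Without the normalization of total mass, $d\Phi_2$ is a square matrix of size $n^3$. Its determinant $J$ is a polynomial in $(w,a,b,g)$. We show that $J\ne0$ when $w=1$, $0<a<1$, $a\ne b$, and $g\ne h$. For a kernel vector and an initial state $i$, write $c_z=\dot s^z(i)$ and $D=\dot M^i/n$. With matrix entries written as subscripts,
\begin{align}
\sum_zc_zM^z_{ij}M^z_{jk}+D_{ij}M^i_{jk}+M^i_{ij}D_{jk}=0.\label{eq:kernel}
\end{align}
Summing over $k$ gives $D_{ij}=-\sum_zc_zM^z_{ij}$. Summing this over $j$ gives $\sum_zc_z=0$. Substituting both identities into \eqref{eq:kernel} with $j=i$ yields
\[
(b-a)\sum_{z\ne i}c_z\,(M^z_{ik}-M^i_{ik})=0.
\]
The choice $k=i$ gives $\sum_{z\ne i}c_z=0$. Each $k\ne i$ then gives $c_k(g-h)=0$. Thus $c=0$, and \eqref{eq:kernel} gives $D=0$. Hence, $J$ vanishes only on a null subset of the family.

\emph{The distribution on the family.}
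The first transition leaves home, goes home from elsewhere, or moves between two other states with respective probabilities
\[
f_1=w(1-a),\quad f_2=(1-w)g,\quad f_3=(1-w)(n-2)h.
\]
Set $\nu=f_1+f_2+f_3$, $\sigma=(a-b)\sqrt{w(1-w)}$, and $\kappa=(a-b)(f_2-\nu w)$. Then
\begin{align*}
p(X_0\ne X_1)&=\nu,\\
p(X_0=X_1=X_2)&=(1-\nu)^2+\sigma^2,\\
p(X_0\ne X_1=X_2)&=\nu(1-\nu)+\kappa.
\end{align*}
Define also
\[
\Delta=p(X_0=X_2\ne X_1)-\frac{p(X_0\ne X_1,\,X_1\ne X_2)}{n-1}.
\]
Paths whose middle state is home contribute zero to $\Delta$ in total, since moves from home are uniform. The other paths give
\begin{align}
\Delta&=f_1g+f_3h-\frac{(f_1+f_3)(g+(n-2)h)}{n-1}\nonumber\\
&=\frac{\big((n-2)f_1-f_3\big)\big((n-2)f_2-f_3\big)}{(n-1)(n-2)(1-w)}.\label{eq:delta}
\end{align}
The mixture is invariant under permutations of the states. Its distribution is therefore determined by the probabilities of the five patterns $iii$, $iij$, $ijj$, $iji$, and $ijk$, and hence by $(\nu,\sigma,\kappa,\Delta)$.

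\emph{Two parameters with the same distribution.}
Where $a>b$ and $0<w<1$, we can use $(\nu,\sigma,\kappa,w)$ as smooth coordinates, with
\begin{align*}
f_1&=\nu w-\sigma\sqrt{w(1-w)},\\
f_2&=\nu w+(\kappa/\sigma)\sqrt{w(1-w)},
\end{align*}
and $f_3=\nu-f_1-f_2$. Consider the interior point $w=1/2$, $a=1-1/n$, $b=g=1/n$. Both factors in the numerator of \eqref{eq:delta} vanish there. With $(\nu,\sigma,\kappa)$ fixed, the derivatives of $f_1,f_2,f_3$ in $w$ are $\nu,\nu,-2\nu$, so each factor has derivative $n\nu>0$. Thus, as a function of $w$, $\Delta$ has a nondegenerate minimum with value zero. Every small positive value is attained at two points $w_-<1/2<w_+$ with $\partial\Delta/\partial w\ne0$.

The map to $(\nu,\sigma,\kappa,\Delta)$ sends suitable neighborhoods of these two points diffeomorphically onto the same open set. Avoiding the images of $\{J=0\}$, we obtain two interior parameters with the same distribution, with $J\ne0$, and with different values of $w$ near $1/2$. They are not permutations of each other, because $w$ is the largest conditional initial probability in every context. By the inverse function theorem for $\Phi_2$, every point of $\Theta_K$ near the first parameter shares its distribution with a point near the second. The latter point has total mass one, so it belongs to $\Theta_K$.

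\emph{The case $n=2$.}
Write $\alpha=M(1,2)$ and $\beta=M(2,1)$, and let $L_i(f)=\sum_zs^z(i)f(\alpha_z,\beta_z)$. The distribution determines $L_1$ on $1,\alpha,\alpha^2,\alpha\beta$ and $L_2$ on $1,\beta,\beta^2,\alpha\beta$. It thus determines the averages of the points $(\alpha_z,\beta_z)$ under the weights $s^z(1)\alpha_z$ and under the weights $s^z(2)\beta_z$. Generically, these averages differ in both coordinates. The two points of any representation lie on the line through them, on which $\beta$ is a nonconstant affine function of $\alpha$. Hence, both $L_i$ are determined on the quadratic polynomials in $\alpha$. They are generically independent there, so their common kernel is spanned by $(\alpha-\alpha_1)(\alpha-\alpha_2)$. This determines the two points, and $L_i(1)$ and $L_i(\alpha)$ then determine the weights.
\end{proof}

\vspace{2mm}
\noindent\textbf{Step 6: Combining the bounds.}

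\begin{theorem}[Identification of Markov Chain Mixtures]\label{thm:chains}
Let $m=1$ and $2\le T\le n$.
\begin{enumerate}
\item The model is generically identifiable if $K<(n)_{T-1}$.
\item It is not generically identifiable if $K\ge n^{T-1}$, except that it is for $n=T=K=2$.
\end{enumerate}
In particular, three consecutive states generically identify $K$ chains if and only if $K<n$ or $K=n=2$. For each fixed $T$, the largest generically identifiable $K$ is $(1-O(1/n))\,n^{T-1}$.
\end{theorem}

\begin{proof}
If $K+1\le(n)_{T-1}$, Lemma~\ref{lem:local} gives $\mathsf A(n,T,K+1)$, and Lemma~\ref{lem:global} proves the first claim. Lemmas~\ref{lem:count} and~\ref{lem:square} prove the second. The last two statements follow from $(n)_1=n$ and
\[
(n)_{T-1}\ge n^{T-1}\Big(1-\frac{(T-1)(T-2)}{2n}\Big).\qedhere
\]
\end{proof}

\subsection{The Threshold for Controlled Systems}

When actions are recorded, the previous action becomes part of the proxy. For two transitions, this multiplies the threshold by about $m$.

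\begin{theorem}[Identification of MDP Mixtures]\label{thm:mdp}
Let $m\ge2$ and $T=2$. The model is generically identifiable if $K<(n-1)m$, and it is not if $K\ge nm$.
\end{theorem}

\begin{proof}
The second claim follows from Lemma~\ref{lem:count}. For the first, by Lemma~\ref{lem:global}, it suffices to find one point with $(n-1)m$ contexts at which $d\Phi_2$ is injective.

Index the contexts by $(i,u)$ with $i<n$. Context $(i,u)$ always takes action $u$, follows a generic transition matrix $G^{i,u}$, and has initial vector $e_i+t_ue_n$. The numbers $t_u$ are small and distinct. Take a vector in the kernel of the differential.

Fix actions $u\ne v$ and a state $i<n$. Write $G=G^{i,u}$, $H=G^{i,v}$, $E=\dot M^{i,u}(\cdot,v,\cdot)$, and $F=\dot M^{i,v}(\cdot,u,\cdot)$. The paths $(i,u,j,v,k)$ and $(i,v,j,u,k)$ give
\begin{align}
G_{ij}E_{jk}+F_{ij}H_{jk}&=0,\label{eq:uv}\\
H_{ij}F_{jk}+E_{ij}G_{jk}&=0.\label{eq:vu}
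\end{align}
Let $c_i=-F_{ii}/G_{ii}$. Equation \eqref{eq:uv} with $j=i$ gives $E_{ik}=c_iH_{ik}$. Then \eqref{eq:vu} gives $F=-c_iG$, and \eqref{eq:uv} gives $E=c_iH$. The paths $(n,u,j,v,k)$, summed over $k$, now yield
\[
(t_u-t_v)\sum_{i<n}c_i\,G^{i,u}(n,j)=0\qquad\text{for all }j.
\]
The $n-1$ rows $G^{i,u}(n,\cdot)$ are generically independent, so every $c_i$ is zero. Thus, $\dot M^{i,u}(\cdot,v,\cdot)=0$ whenever $v\ne u$.

On the paths that use action $u$ twice, the remaining differential is that of a mixture of the $n-1$ Markov chains $(e_i+t_ue_n,G^{i,u})$. Lemma~\ref{lem:eliminate} gives $\mathsf B(n,2,1)$, so this differential is injective at $t_u=0$ by Lemma~\ref{lem:split}. It remains injective for small $t_u$. Hence, the kernel vector is zero.
\end{proof}

\begin{remark}
For a positive identified parameter, normalizing $M^z(x,u,\cdot)$ gives the dynamics of context $z$ under action $u$. Theorem~\ref{thm:mdp} therefore determines the trajectory distribution of every new policy over any horizon, even though the behavioral policy used the hidden context.
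\end{remark}

\section{Numerical Example}\label{sec:example}

We illustrate the failure at $K=n$ with three occupations and three equally likely types of workers. All values below are exact. In two competing models, the distribution of $(X_0,X_1)$ for type $1$ is, respectively,
\[
\frac1{84}\begin{pmatrix}34&1&1\\10&4&10\\10&10&4\end{pmatrix}
\quad\text{and}\quad
\frac1{84}\begin{pmatrix}40&4&4\\13&1&4\\13&4&1\end{pmatrix}.
\]
Types $2$ and $3$ are obtained by exchanging occupation $1$ with occupation $2$ or $3$. Both models assign to the patterns $iii$, $iij$, $ijj$, $iji$, and $ijk$ the probabilities
\[
\tfrac{43}{108},\quad\tfrac{11}{108},\quad\tfrac{29}{108},\quad\tfrac{25}{216},\quad\tfrac{25}{216}.
\]
A three-year survey cannot distinguish them. Yet the long-run fraction of time that a worker spends in the home occupation is $15/17$ in the first model and $13/16$ in the second.

Table~\ref{tab:bounds} evaluates Theorem~\ref{thm:chains} for ten states. Its second column is the ceiling $n^{\lfloor T/2\rfloor}$ on rank conditions that pair the past with the future. For three observations, the guarantee of \cite{gkv} covers five chains.

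\begin{table}[h]
\centering
\caption{Number of chains for $n=10$.}
\label{tab:bounds}
\begin{tabular}{cccc}
\hline
Observations & Rank ceiling & Identifiable up to & Fails from\\
\hline
3 & 10 & 9 & 10\\
4 & 10 & 89 & 100\\
5 & 100 & 719 & 1000\\
6 & 100 & 5039 & 10000\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We determined exactly how many Markov chains can be generically identified from three consecutive states. We also found the leading term of the threshold for every longer fixed length, and for two transitions of a mixture of MDPs. In each case, the leading term is the number of values taken by the past that precedes the last transition.

Several questions remain open. For $T\ge3$ or $m\ge2$, our bounds differ in lower-order terms, and the bounds for Markov chains agree asymptotically only when $T=o(\sqrt n)$. The initial distributions are free parameters in our model, so the theorems do not cover submodels with common or stationary initial distributions. Finally, the proofs establish uniqueness but give no efficient algorithm. We do not know whether close to $n$ chains can be recovered from three observations in polynomial time.

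\end{document}
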